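# How Much Can Bi-directional Search Gain or Lose on a Random Query? Sharp Constants for BFMT\*

Claude

*Autonomous unpublished manuscript*

**Abstract.** A volume heuristic predicts that the Bi-directional Fast Marching Tree algorithm (BFMT\*) is $2^{d-1}$ times faster than FMT\* in an uncluttered $d$-dimensional space. This paper determines the extremes of that comparison when the start and goal are drawn uniformly from the free space and work is counted in expanded samples. On the losing side, whatever the obstacles, BFMT\* with the alternating or balanced schedule expands on average at most $\frac23(N+1)$ of its $N$ samples. As $N\to\infty$ in a connected free space, this is at most $4/3$ times the average work of FMT\*. The constant is sharp for every $d\ge2$, and the same bound holds for bi-directional Dijkstra search on connected undirected graphs. On the winning side, in any convex free space and in the many-sample limit, no schedule gains more than $(4/\sqrt7)^{d+o(d)}\approx1.512^d$ on a typical query. The Euclidean ball attains this rate.

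## I. Introduction

A planner that grows trees from both ends of a query hopes to replace one large search by two small ones. The idea goes back to Dantzig [3], Nicholson [4] and Pohl [5], each of whom proposed a rule for dividing the effort. Starek et al. [1] brought it to asymptotically-optimal sampling-based planning with BFMT\*, a two-tree version of FMT\* [2]. They estimate its speed-up in open space at $2^{d-1}$, since two balls of half the radius replace one ball. In their trap and maze experiments, however, the number of explored states hardly changes, and their two expansion schedules perform alike.

Existing theory does not say how far such behavior can vary. Large savings have been proved for random graphs [6] and under expansion hypotheses [7]. Kaindl and Kainz [8] showed that a bi-directional heuristic search can be nearly twice as expensive as a unidirectional one, and alternation trivially never loses more than a factor of two. Haeupler et al. [9] proved instance optimality up to a constant factor on weighted multigraphs; see [10], [11] for a correction and for simple graphs. These results concern single queries or special families of graphs. We know of no sharp comparison for a *random query in an arbitrary environment*, and the aim of this paper is to provide one.

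*Statement of Contributions:* First, we prove that a broad class of schedules, including the three classical ones, loses at most a factor $4/3$ on average over uniform queries (Theorem 1). Second, for alternation with first-contact termination, we bound every continuous increasing convex function of the work, for independent endpoints with any common distribution (Theorem 2). One family of corridors shows that both results are sharp (Theorem 3). Third, we show that the best exponential rate of gain on a typical query in a convex free space is $4/\sqrt7$ rather than $2$ (Theorem 4).

Theorem 2 uses the minimal-support argument of Motzkin and Straus [12]. The permutation-collision model behind it was studied, up to constant factors and with other objectives, by Dillinger et al. [13]. Theorem 4 uses a self-coupling inequality of Zou, Chen, Özgür and Wang [14], and conditioning on a Gaussian observation in the spirit of stochastic localization [15].

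## II. Problem Definition

Let $d\ge2$, and let $O\subset\mathbb R^d$ be a bounded, connected open set whose boundary has measure zero. The free space is $\mathcal X_{\rm free}=\overline O$, and $\mu$ is the uniform probability measure on it. Write $B(x,R)$ for the closed Euclidean ball, and $\rho(x,y)$ for the infimum of the lengths of polygonal paths from $x$ to $y$ in $O$.

In the *random model*, the start $s$, the goal $t$ and $n$ further points are drawn independently from $\mu$. Together they form the sample set $\mathcal S$, of size $N=n+2$. The connection radius is that of [1]:

$$r=r_n=4\left(\frac{(1+\eta)\operatorname{vol}(\mathcal X_{\rm free})}{d\,\zeta_d}\cdot\frac{\log n}{n}\right)^{1/d},$$

where $\eta\ge0$ is fixed and $\zeta_d$ is the volume of the unit ball. Let $U$ and $W$ be the numbers of distinct samples expanded by FMT\* and BFMT\*, respectively.

> **Random query problem:** Over all free spaces, how large can $\mathbb EW/\mathbb EU$ be as $n\to\infty$? Over convex free spaces, how large can the typical value of $U/W$ be?

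The symbol $o_P(1)$ denotes a quantity that tends to zero in probability as $n\to\infty$ with the free space fixed.

## III. The BFMT\* Algorithm

### A. FMT\* – High-level description

FMT\* grows a tree from a root $s$. Each sample is unvisited, open or closed, and initially only $s$ is open. An *expansion* selects the open node $z$ of least cost $c_s(z)$. For each unvisited $x$ with $|x-z|<r$, it finds the open node $p$ with $|p-x|<r$ that minimizes $c_s(p)+|p-x|$. It attaches $x$ to $p$ if that one segment is collision-free. Finally, the new nodes are opened and $z$ is closed. Ties are broken lexicographically.

Running until no node is open produces a list $L_s$ of expanded samples, beginning with $s$. Set $c_s(x)=\infty$ for samples that are never reached. A node attached while expanding $z$ has cost between $c_s(z)$ and $c_s(z)+r$, so costs are nondecreasing along $L_s$. Also $c_s(x)\ge|s-x|$. The work $U$ is the position of $t$ in $L_s$, or the length of $L_s$ if $t$ is absent.

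### B. BFMT\* – Schedules and termination

BFMT\* expands the two roots and then interleaves the remaining expansions of $L_s$ and $L_t$ according to a *schedule*. It stops at *first contact*, when some sample belongs to both trees. Alternatively, under the *best path* rule, it stops when some sample has been expanded by both. Our results cover both rules unless one is specified. As in the analysis of [1], we omit resampling and report failure if a tree runs out of open nodes first.

Call a schedule *keyed* if each tree computes a real key from its own state, by the same rule, and the tree with the smaller key moves next. Ties go to the forward tree. Three examples are:

- *alternating* [3], [1], where the key is the number of expansions so far;
- *balanced* [4], [1], where the key is the least open cost;
- Pohl's rule [5], where the key is the number of open nodes.

### C. From costs to volumes

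The following two lemmas are variants of the standard FMT\* analysis [1], [2].

**Lemma 1 (One lazy step).** *If $y,y'\in\mathcal S$, $|y-y'|<r$ and $B(y',r)\subset O$, then $c_s(y')\le c_s(y)+|y-y'|$.*

*Proof.* Assume $c_s(y)<\infty$ and $y'\ne s$. Every attempted edge into $y'$ is collision-free. Hence $y'$ is attached during the first expansion of a node $z$ with $|z-y'|<r$, and $y$ is not closed when that expansion begins.

Let $p$ be the last node on the eventual tree path to $y$ that is already in the tree at this moment. It is open, because it either equals $y$ or has yet to acquire a child. The triangle inequality gives $c_s(y)+|y-y'|\ge c_s(p)+|p-y'|$. If $|p-y'|<r$, then $p$ is a candidate parent, and the right side is at least $c_s(y')$. Otherwise it is at least $c_s(z)+r\ge c_s(y')$. ∎

We use *probabilistic exhaustivity* ([1, Sec. IV-A], proved in [16, Thm. IV.5]). It states that, for a fixed feasible path and $\varepsilon>0$, with probability tending to one the endpoints are joined by a chain of samples that has steps at most $r_n$, stays within $r_n$ of the path, and is at most $1+\varepsilon$ times as long.

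**Lemma 2 (Counting).** *In the random model, $U/N$ converges in law to the uniform distribution on $[0,1]$. For each $\varepsilon>0$, the following hold with probability tending to one, for both roots $q\in\{s,t\}$.*

*(a) We have $c_q(x)\le\rho(q,x)+\varepsilon$ when $x$ is the other root, and for all but $\varepsilon N$ samples $x$.*

*(b) For all $\ell\ge0$,*

$$\frac{\#\{x:c_q(x)<\ell\}}N\ge\mu\{\rho(q,\cdot)\le\ell-\varepsilon\}-\varepsilon,\qquad \frac{\#\{x:c_q(x)\le\ell\}}N\le\mu(B(q,\ell))+\varepsilon .$$

*Proof.* Condition on $q$ and one other sample $x$. Choose a polygonal path in $O$ of length less than $\rho(q,x)+\varepsilon/2$. It has positive clearance, so exhaustivity and Lemma 1 give $\mathbb P(c_q(x)>\rho(q,x)+\varepsilon)\to0$. Dominated convergence, exchangeability and Markov's inequality yield (a). Part (b) follows from (a), the bound $c_q(x)\ge|q-x|$ and the Glivenko–Cantelli theorem.

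Finally, extend $L_s$ to a permutation of $\mathcal S$ by a fixed rule. Given $\mathcal S$ and $s$, the position of $t$ is uniform on $\{2,\dots,N\}$. It equals $U$ whenever $c_s(t)<\infty$. ∎

By (a), BFMT\* succeeds with probability tending to one, under every schedule. Let $\ell_s,\ell_t$ be the largest costs expanded by the two trees. A node common to both trees has costs at most $\ell_s+r$ and $\ell_t+r$, so on success

$$\ell_s+\ell_t\ge|s-t|-2r. \tag{1}$$

The tree rooted at $q$ has expanded every sample of cost less than $\ell_q$. At most one sample is expanded by both trees.

## IV. The Largest Possible Loss

### A. A two-thirds law

**Theorem 1 (Average work).** *Fix any obstacles, any radius and any set $\mathcal S$ of $N\ge3$ samples. Let $(s,t)$ be a uniform ordered pair of distinct samples. Every keyed schedule satisfies*

$$\mathbb EW\le\tfrac23(N+1).$$

*If every tree reaches every sample, then $\mathbb EW<\frac43\,\mathbb EU$. In the random model, $\limsup_{n\to\infty}\mathbb EW/\mathbb EU\le\frac43$.*

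*Proof.* Extend each list to a permutation of $\mathcal S$, giving the added entries arbitrary keys. Let each search run until a sample is expanded twice. These changes can only increase $W$.

Fix a total order on $\mathcal S$ and break ties between keys in favor of the smaller root. The queries $(s,t)$ and $(t,s)$ are the searches for $\{s,t\}$ under this order and under its reverse. It therefore suffices to bound the average over unordered pairs under an arbitrary fixed order.

Let $\kappa^s_k$ be the key before the $k$th expansion from $s$, with $\kappa_1^s=-\infty$. Give that expansion the stamp

$$\Big(\max_{j\le k}\kappa^s_j,\ s,\ k\Big),$$

and order stamps lexicographically. Every search performs its expansions in stamp order. Indeed, suppose the $k$th expansion from $s$ precedes the $l$th from $t$. Then each of the first $k$ expansions from $s$ was preferred to one of the first $l$ from $t$, which gives the required inequality of stamps.

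Now take any three roots and run all three trees together in stamp order. The first three expansions are the roots themselves. Stop when a sample is first expanded for a second time, and call the two trees that expanded it $s$ and $t$. The search for $\{s,t\}$ ends at this very step. It has not expanded the third root $x$. Otherwise, since the tree of $x$ expanded $x$ at the outset, an earlier repetition would have occurred.

Thus every triple contains a pair whose search misses the third member. Counting such incidences gives

$$\sum_{\{s,t\}}\big(N-W(s,t)\big)\ge\binom N3,$$

so $\mathbb E(N-W)\ge(N-2)/3$. This proves the first claim.

If all lists are complete, then $U$ is uniform on $\{2,\dots,N\}$ and has mean $(N+2)/2$. In the random model, $(s,t)$ is a uniform ordered pair given $\mathcal S$, and $\mathbb EU/N\to1/2$ by Lemma 2. ∎

**Remark 1 (Graphs).** The proof uses only that each root has one list, starting with itself, which serves for both directions. Hence on every connected undirected weighted graph, bi-directional Dijkstra search with a keyed schedule, stopped once a vertex is settled from both sides, settles on average fewer than $4/3$ times as many distinct vertices as Dijkstra's algorithm.

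### B. Alternation under arbitrary query distributions

The count of triples needs uniform queries. For alternation we can remove that assumption and control more than the mean. The tool is a weighted form of Turán's theorem.

**Lemma 3 (Weighted packing).** *Let $K$ be a symmetric matrix with entries in $[0,1]$ and unit diagonal. Let $\lambda$ be the minimum of $p^{\mathsf T}Kp$ over probability vectors. There is an index set $I$ such that $K_{ij}<1$ for distinct $i,j\in I$ and*

$$\sum_{i\in I}\Big(1-\frac{m_i}2\Big)\ge\frac1\lambda,\qquad m_i=\max_{j\in I\setminus\{i\}}K_{ij},$$

*where an empty maximum is zero.*

*Proof.* Take a minimizer $p$ with the smallest possible support $A$. Then $(Kp)_i=\lambda$ for $i\in A$. If $K_{ij}=1$ for distinct $i,j\in A$, the form is constant along the line through $p$ in direction $e_i-e_j$, so the support could be reduced. Hence $K_{ij}<1$ for distinct $i,j\in A$.

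Put $x=p/\lambda$. Then $\sum_i x_i=1/\lambda$, and $x_i+\sum_{j\ne i}K_{ij}x_j=1$ for $i\in A$. Include each $i\in A$ in $I$ independently with probability $\min\{1,2x_i\}$.

If $x_i\le1/2$, the expected contribution of $i$ to the sum is at least $2x_i\cdot\frac12=x_i$. If $x_i>1/2$, then $i$ is always included and

$$\mathbb Em_i\le\sum_{j\ne i}2x_jK_{ij}=2(1-x_i),$$

so its expected contribution is again at least $x_i$. Some realization of $I$ therefore has the required sum. ∎

Define a random variable $Z$ by $\mathbb P(Z=2^{-j})=2^{-j-1}$ for $j=0,1,\dots$. Then $\mathbb EZ^p=2^p/(2^{p+1}-1)$, and in particular $\mathbb EZ=2/3$.

**Theorem 2 (Extremal work distribution).** *Fix any obstacles, any radius and any $n$ samples. Add endpoints $s,t$ drawn independently from any one distribution on the rest of $\mathcal X_{\rm free}$. Under alternation with first-contact termination,*

$$\mathbb E\,\phi\!\left(\frac{(W-4)_+}{n}\right)\le\mathbb E\,\phi(Z)$$

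*for every continuous, nondecreasing, convex $\phi:[0,1]\to\mathbb R$.*

*Proof.* Run FMT\* from $s$ on the $n$ samples without $t$. Delete $s$ from its list and extend the remainder to a permutation $\pi_s$ of the samples. Define $\pi_t$ in the same way. These permutations are independent and identically distributed.

For permutations $i,j$, let $T_{ij}\le n/2$ be the largest length at which their prefixes are disjoint. Until contact, neither tree contains the other root, and so neither is affected by it. The search has thus ended once each tree has made $T_{\pi_s\pi_t}+2$ expansions. Writing $Y=2T_{\pi_s\pi_t}/n$, we get $(W-4)_+/n\le Y$.

Let $F$ be the distribution function of $Y$. We claim that

$$\int_w^{2w}F(u)\,du\ge w^2\qquad(0<w\le1/2). \tag{2}$$

Apply Lemma 3 to the matrix, indexed by permutations,

$$K_{ij}=\min\Big\{1,\Big(2-\frac{2T_{ij}}{nw}\Big)_+\Big\}.$$

For distinct $i,j\in I$, the inequality $K_{ij}<1$ gives $T_{ij}\ge nw(1-K_{ij}/2)$. Suppose $|I|\ge2$, and take from each $i\in I$ its prefix of length $\min_{j\in I\setminus\{i\}}T_{ij}$. These prefixes are pairwise disjoint, so

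$$nw\sum_{i\in I}(1-m_i/2)\le n.$$

This inequality is also true when $|I|=1$. Hence $\lambda\ge w$. Since $w^{-1}\int_w^{2w}F=\mathbb EK_{\pi_s\pi_t}\ge\lambda$, the claim follows.

Both $\phi'$ and $F$ are nondecreasing, and $\phi'\ge0$. Chebyshev's integral inequality and (2) give

$$\int_w^{2w}\phi'F\ge\frac1w\int_w^{2w}\phi'\int_w^{2w}F\ge w\int_w^{2w}\phi'.$$

For $w=2^{-j}$ with $j\ge1$, the distribution function of $Z$ equals $w$ on $[w,2w)$. Sum over these intervals and use $\mathbb E\phi(Y)=\phi(1)-\int_0^1\phi'F$. ∎

### C. Sharpness

**Theorem 3 (Extremal corridors).** *For every $d\ge2$, $p\ge1$ and $\varepsilon>0$, there is a free space, formed by finitely many boxes, with the following property. In the random model, under either the alternating or the balanced schedule and for all large $n$,*

$$\mathbb EW\ge(\tfrac43-\varepsilon)\,\mathbb EU,\qquad \mathbb E(W/N)^p\ge\mathbb EZ^p-\varepsilon,\qquad \mathbb P(W>U)\ge1-\varepsilon .$$

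*Proof.* Place $m=2^k$ unit cubes, called rooms, along the first coordinate axis. Between rooms $i$ and $i+1$ leave a gap of length $\Lambda^{1+v(i)}$, where $2^{v(i)}$ is the largest power of two dividing $i$ and $\Lambda=4(2m+d)$. Join the rooms by a straight tube through their centers. Make it so thin that the rooms have total $\mu$-measure at least $1-\delta$.

Suppose $s$ and $t$ lie in different rooms. Consider the smallest dyadic block of rooms containing both, and let $Z_k$ be the fraction of all rooms in this block. For $0\le j<k$, the event $Z_k=2^{-j}$ has probability at least $(1-\delta)^22^{-j-1}$.

Let $g\ge\Lambda$ be the gap between the two halves of the block. Every gap within a half is at most $g/\Lambda$. So each root is within $\rho$-distance $(2m+\sqrt d)g/\Lambda\le g/4$ of every interior point of the rooms in its own half. By Lemma 2(b), each tree has at least

$$N\big(\tfrac12(1-\delta)Z_k-o_P(1)\big)$$

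samples of cost less than $g/3$.

Since $|s-t|\ge g$, inequality (1) shows that, for large $n$, some tree expands a node of cost greater than $g/3$. That tree has expanded all its samples of cost less than $g/3$. Under alternation, the other tree has made as many expansions, up to one. Under the balanced schedule, the other tree has also expanded all its samples of cost less than $g/3$. In both cases,

$$W/N\ge(1-\delta)Z_k-o_P(1). \tag{3}$$

Taking $k$ large and $\delta$ small proves the first two claims, because $\mathbb EZ=2/3$ and $\mathbb EU/N\to1/2$.

For the third claim, note that $\rho(s,t)\le5g/4$, while rooms outside the block are at distance at least $\Lambda g>2g$ from $s$. Lemma 2 gives $U/N\le Z_k+\delta+o_P(1)$. Together with (3), this shows that, outside an event of vanishing probability, $U\ge W$ forces $U/N$ to lie within $2\delta$ of one of the $k$ values $2^{-j}$. Since $U/N$ is asymptotically uniform,

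$$\limsup_{n\to\infty}\mathbb P(U\ge W)\le 2^{-k}+2\delta+4k\delta .$$

Choose $k$ first and then $\delta$. ∎

Thus the two schedules of [1] have exactly the same worst-case average loss.

## V. The Largest Possible Gain in Convex Spaces

Put $\gamma=\log(4/\sqrt7)$. By (1), the radii of the two searches must add up to nearly $|s-t|$. We will show that, in a convex body, the two endpoints typically have non-overlapping balls of measure $e^{-\gamma d-o(d)}$. One of the trees must then cover its ball.

We use three standard facts.

- **Prékopa** [17]. If $\nu$ is log-concave, then $R\mapsto\nu(B(x,R))$ is log-concave.
- **Brascamp–Lieb** [18]. If $\nu$ has density proportional to $e^{-|x-y|^2/2\theta^2}$ on a convex body, then $\operatorname{Var}_\nu f\le\theta^2$ for every 1-Lipschitz $f$.
- **Carbery–Wright** [19]. If $P$ is a nonzero quadratic polynomial of a uniform point in a convex body of any dimension, then $\mathbb P(|P|\le\alpha\,\mathbb E|P|)\le C_0\sqrt\alpha$, with $C_0$ universal.

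### A. Balls around a typical point

The first lemma is a case of the Gaussian extremal inequality of [14]. We include a direct proof for completeness.

**Lemma 4 (Self-coupling).** *Let $X$ have a bounded density with bounded support in $\mathbb R^d$, and put $a^2=\mathbb E|X-\mathbb EX|^2$. There is $X'$ with the same law as $X$ such that $\mathbb E|X-X'|^2=a^2/2$ and the mutual information satisfies $I(X;X')\le\gamma d$.*

*Proof.* Normalize so that $\mathbb EX=0$ and $a^2=d$. Let $Y=X+\sqrt\tau\,G$, with $G$ an independent standard Gaussian vector. Given $Y$, draw $X'$ independently from the conditional law of $X$. Then $(X',Y)$ has the same law as $(X,Y)$.

The quantity $\mathbb E|X-X'|^2$ is twice the minimum mean-square error of estimating $X$ from $Y$. It varies continuously from $0$ to $2d$ with $\tau$, so we may choose $\tau$ to make it $d/2$. Then $\mathbb E|X+X'|^2=7d/2$ and $\mathbb E\langle Y,X+X'\rangle=2d$, whence

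$$\mathbb E\big|Y-\tfrac47(X+X')\big|^2=d(\tau-\tfrac17).$$

Since $X$ and $X'$ are independent given $Y$, we have $I(X;X')=I(X;Y)-I(X;Y\mid X')$. In terms of differential entropy $h$, which Gaussians maximize at a given second moment,

$$\begin{aligned}I(X;X')&=h(Y)-h(Y\mid X)-h(Y\mid X')+h(Y\mid X,X')\\&\le\frac d2\log\frac{(1+\tau)(\tau-1/7)}{\tau^2}=\frac d2\log\frac{16-(3-1/\tau)^2}{7}\le\gamma d.\qquad∎\end{aligned}$$

A coupling controls only averages, and it might mix very short moves with long ones. The next lemma uses log-concavity to turn it into a statement about balls of one fixed measure. Define

$$u_d=1+\frac d{d-1}(\gamma d+\log d)=\gamma d+O(\log d).$$

**Lemma 5 (Typical radius).** *Let $X$ have law $\nu$, with density proportional to $e^{-|x-y|^2/2\theta^2}$ on a convex body, where $0<\theta\le1$. Put $a^2=\mathbb E|X-\mathbb EX|^2$. For $x$ in the body and $u>0$, let $R_\nu(x,u)$ be the radius at which the ball about $x$ has $\nu$-measure $e^{-u}$. Then*

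$$\mathbb E\,R_\nu(X,u_d)\le\frac a{\sqrt2}+(3a+2)\,\theta^{2/3}.$$

*Proof.* The function $R_\nu(x,u)$ is 1-Lipschitz in $x$. As a function of $u$, it is continuous, decreases to zero, and is convex by Prékopa's theorem. The same properties in $u$ hold for $\bar R(u)=\mathbb ER_\nu(X,u)$. Markov's inequality gives $R_\nu(x,1)\le2\,\mathbb E|x-X|$, and hence $\bar R(1)\le3a$.

Let $J=\lceil\theta^{-2/3}\rceil$. For $0\le j<J$, choose $v_j\ge1$ with $\bar R(v_j)=(1-j/J)\bar R(1)$, and put

$$\Delta(x)=\max_j|R_\nu(x,v_j)-\bar R(v_j)|.$$

Brascamp–Lieb gives $\mathbb E\Delta(X)\le\theta\sqrt J\le2\theta^{2/3}$. By monotonicity in $u$,

$$R_\nu(x,u)\ge\bar R(u)-3a/J-\Delta(x)\qquad\text{for all }u\ge1. \tag{4}$$

Take $X'$ from Lemma 4 and set $\xi=-\log\nu(B(X,|X-X'|))$. If $X$ and $X'$ were independent, $\xi$ would be a standard exponential variable, and $e^{(1-1/d)\xi}$ would have mean $d$. The Donsker–Varadhan inequality for relative entropy therefore gives

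$$(1-1/d)\,\mathbb E\xi\le I(X;X')+\log d,$$

so $\mathbb E(\xi+1)\le u_d$. Also $|X-X'|\ge R_\nu(X,\xi+1)$. By (4) and Jensen's inequality,

$$\frac a{\sqrt2}\ge\mathbb E|X-X'|\ge\mathbb E\bar R(\xi+1)-(3a+2)\theta^{2/3}\ge\bar R(u_d)-(3a+2)\theta^{2/3}.\qquad∎$$

**Lemma 6 (Two large balls).** *For every $\varepsilon>0$ there is $C$ with the following property. Let $s,t$ be independent uniform points of any convex body in $\mathbb R^d$, $d\ge2$. With probability at least $1-\varepsilon$, there are radii $R_s,R_t$ such that*

$$R_s+R_t\le|s-t|,\qquad \min\{\mu(B(s,R_s)),\,\mu(B(t,R_t))\}\ge e^{-\gamma d-Cd^{4/5}}.$$

*Proof.* Translate and scale so that $\mathbb Es=0$ and $\mathbb E|s|^2=1$. Put $D=|s-t|$ and $\theta=d^{-3/10}$. Reveal $y=s+\theta G$ and $y'=t+\theta G'$, where $G,G'$ are independent standard Gaussian vectors.

Given $(y,y')$, the endpoints are independent, with laws $\nu,\nu'$ of the form in Lemma 5. Let $a^2,b^2$ be their total variances, so that $\mathbb Ea^2,\mathbb Eb^2\le1$. Set $R=R_\nu(s,u_d)$ and $R'=R_{\nu'}(t,u_d)$.

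Conditionally on $(y,y')$, the variables $R$ and $R'$ have variances at most $\theta^2$. The variable $D$ has variance at most $2\theta^2$ and second moment at least $a^2+b^2$. Consequently,

$$\mathbb E[D\mid y,y']\ge\sqrt{a^2+b^2}-\sqrt2\,\theta\ge\frac{a+b}{\sqrt2}-\sqrt2\,\theta .$$

Combining this with Lemma 5 and averaging over $(y,y')$ gives

$$\mathbb E(R+R'-D)_+=O(\theta^{2/3})=O(d^{-1/5}),$$

with a universal constant.

We also have $\mathbb E|y|^2=1+d^{2/5}$ and $\mathbb ED^2=2$. Apply Markov's inequality, and apply Carbery–Wright to $D^2$. For some $M=M(\varepsilon)\ge1$, with probability at least $1-\varepsilon$,

$$|s|,|t|\le M,\qquad |y|,|y'|\le Md^{1/5},\qquad D\ge1/M,\qquad R+R'\le D+Md^{-1/5}.$$

On this event, every $x\in B(s,R)$ has $|x|\le4M$. Jensen's inequality gives $\int e^{-|x'-y|^2/2\theta^2}\,d\mu(x')\ge e^{-(1+|y|^2)/2\theta^2}$. So for such $x$ in the body,

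$$\log\frac{d\nu}{d\mu}(x)\le\frac{1+2|x||y|}{2\theta^2}\le5M^2d^{4/5}.$$

Thus $\mu(B(s,R))\ge\exp(-u_d-5M^2d^{4/5})$, and likewise for $B(t,R')$.

Finally, put $\beta=(1+M^2d^{-1/5})^{-1}$, $R_s=\beta R$ and $R_t=\beta R'$. Then $R_s+R_t\le D$. By convexity, shrinking a ball by $\beta$ about a point of the body retains at least a fraction $\beta^d\ge e^{-M^2d^{4/5}}$ of its measure. ∎

### B. The sharp rate

**Theorem 4 (Speed-up in convex spaces).** *For every $\varepsilon>0$ there is $C$ such that the following hold in the random model, for every $d\ge2$ and all $n$ sufficiently large in terms of $\varepsilon$, $\eta$ and the free space.*

*(a) If $\mathcal X_{\rm free}$ is convex, then with probability at least $1-\varepsilon$, every schedule satisfies*

$$U/W\le(4/\sqrt7)^d\,e^{Cd^{4/5}}.$$

*(b) If $\mathcal X_{\rm free}$ is a Euclidean ball, then with probability at least $1-\varepsilon$, the alternating and balanced schedules satisfy*

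$$U/W\ge(4/\sqrt7)^d\,e^{-C\sqrt d}.$$

*Proof.* In a convex free space, $\rho$ is the Euclidean distance. Moreover, $\mu(B(x,R))$ is uniformly continuous in $R$, uniformly in $x$.

(a) Apply Lemma 6 with $\varepsilon/2$. By (1), every schedule has $\ell_s\ge R_s-r$ or $\ell_t\ge R_t-r$. Lemma 2(b) then gives

$$W/N\ge e^{-\gamma d-Cd^{4/5}}-o_P(1),$$

simultaneously for all schedules. Use $U\le N$ and enlarge $C$.

(b) Take the unit ball and put $D=|s-t|$. Fix $\delta>0$. A positive fraction of the samples lie within $\delta/2$ of the midpoint of $s$ and $t$. By Lemma 2(a), with probability tending to one, one of them has cost at most $D/2+\delta$ in both trees.

Let $k$ be the larger of the two numbers of samples with cost at most $D/2+\delta$. Under alternation, both trees expand that sample within $k$ rounds. Under the balanced schedule, both expand it before either expands a node of cost greater than $D/2+\delta$. So $W\le2k$. By Lemma 2(b), and since $\delta$ is arbitrary,

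$$W/N\le2\max_{q\in\{s,t\}}\mu(B(q,D/2))+o_P(1). \tag{5}$$

In the unit ball, $\mathbb E(1-|s|^2)=2/(d+2)$ and $\mathbb E\langle s,t\rangle^2\le1/d$. So with probability at least $1-\varepsilon/3$, we have $|s|^2,|t|^2\ge1-M/d$ and $D^2\le2+M/\sqrt d$, where $M=M(\varepsilon)$. If $|x|\le1$ and $|x-q|\le D/2$, then

$$\big|x-\tfrac34q\big|^2=\tfrac34|x-q|^2+\tfrac14|x|^2-\tfrac3{16}|q|^2\le\tfrac7{16}+\frac M{\sqrt d}.$$

The measures in (5) are therefore at most $(7/16+M/\sqrt d)^{d/2}\le e^{-\gamma d+2M\sqrt d}$. Finally, $U/N\ge\varepsilon/3$ with probability $1-\varepsilon/3-o(1)$, by Lemma 2. ∎

**Remark 2 (The factor $2^{d-1}$).** The estimate in [1] is correct in the many-sample limit when the search balls lie inside the free space. Theorem 4 shows that, in high dimension, the boundary alone removes an exponential part of this gain on almost every query. It does so for every convex shape, even if the schedule is chosen with full knowledge of the query. Taking $\varepsilon=1/2$ in the proof of (a) bounds $\mathbb EU/\mathbb EW$ by the same rate. We claim sharpness for typical queries only, and not for this ratio of means.

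**Remark 3 (Resampling).** The resampling routine of [1] is invoked only when a tree runs out of open nodes before termination. This event has probability tending to zero, so Theorem 4 also holds with resampling enabled.

## VI. Conclusion

We determined two sharp constants for bi-directional search on uniformly random queries, with work counted in expansions and the number of samples tending to infinity. In any connected free space, the classical schedules lose at most a factor $4/3$ on average. Alternating and balanced search approach that factor in corridors where they lose on almost every query. In convex free spaces, the typical gain is at most $(4/\sqrt7)^{d+o(d)}$, and the ball attains this rate.

The error term $d^{4/5}$ is not optimized, so Theorem 4 gives no useful numerical bound in small dimensions. It would also be interesting to find the sharp average loss for irreversible dynamics, where each sample has different forward and backward lists.

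## References

[1] J. A. Starek, J. V. Gomez, E. Schmerling, L. Janson, L. Moreno and M. Pavone, "An asymptotically-optimal sampling-based algorithm for bi-directional motion planning," IROS, 2015. arXiv:1507.07602.

[2] L. Janson, E. Schmerling, A. Clark and M. Pavone, "Fast Marching Tree: a fast marching sampling-based method for optimal motion planning in many dimensions," *Int. J. Robotics Research*, 2015.

[3] G. B. Dantzig, *Linear Programming and Extensions*. Princeton University Press, 1963.

[4] T. A. J. Nicholson, "Finding the shortest route between two points in a network," *Computer Journal*, 1966.

[5] I. Pohl, *Bi-directional and Heuristic Search in Path Problems*. Ph.D. thesis, Stanford University, 1969.

[6] M. Luby and P. Ragde, "A bidirectional shortest-path algorithm with good average-case behavior," *Algorithmica*, 1989.

[7] T. Bläsius and M. Wilhelm, "Deterministic performance guarantees for bidirectional BFS on real-world networks," arXiv:2209.15300.

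[8] H. Kaindl and G. Kainz, "Bidirectional heuristic search reconsidered," *J. Artificial Intelligence Research*, 1997.

[9] B. Haeupler, R. Hladík, V. Rozhoň, R. E. Tarjan and J. Tětek, "Bidirectional Dijkstra's algorithm is instance-optimal," arXiv:2410.14638.

[10] C. Bertram, M. V. Jensen, M. Thorup, H. Wang and S. Yan, "Instance-optimality of bidirectional Dijkstra on simple graphs," arXiv:2608.24380.

[11] M. Požar, "On the instance optimality of bidirectional Dijkstra's algorithm," arXiv:2608.26952.

[12] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canadian J. Mathematics*, 1965.

[13] P. C. Dillinger, M. Farach-Colton, G. Tagliavini and S. Walzer, "Optimal uncoordinated unique IDs," arXiv:2304.07109.

[14] J. Zou, J. Chen, A. Özgür and J. Wang, "A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception," arXiv:2610.25041.

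[15] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geometric and Functional Analysis*, 2013.

[16] E. Schmerling, L. Janson and M. Pavone, "Optimal sampling-based motion planning under differential constraints: the driftless case," ICRA, 2015.

[17] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 1973.

[18] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Functional Analysis*, 1976.

[19] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Mathematical Research Letters*, 2001.
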